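\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\pbold}{\boldsymbol P}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Backfiring Premiums in Coupled-Activity Network Games:\\
Sharp Bounds on Network Size under a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a premium for sustainable production raises aggregate unsustainable effort in a coupled-activity network game. Parasnis and Amin showed that this cannot happen if $\mu<\beta\delta$, where $\mu$ and $\delta$ are the cross-activity and intra-activity network effects and $\beta$ is the substitutability of the two activities. Their counterexample for $\mu>\beta\delta$ lies at the edge of stability. We ask how far the threshold can be raised when the spectral radius of the network satisfies $\delta\rho(G)\le s$ for a fixed $s<1$ and premiums are small enough to keep all efforts positive.

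Let $\mu=(\beta+\eps)\delta$ with $\eps\downarrow0$. We prove that the fraction of agents at which a premium backfires is $O(\eps^2\e^{-c/\eps})$, where $c=(1-\beta^2)\log\frac{1+\beta}{1-\beta}\sqrt{1-s^2}\,\arccosh(1/s)$. For every $\beta$ and $s$, and infinitely many $\delta$, a planar network of bounded degree matches this bound up to a constant factor. The smallest backfiring network then has $\Theta(\eps^{-2}\e^{c/\eps})$ agents, and the best threshold for $n$ agents is $\mu/\delta=\beta+c/(\log n-2\log\log n+O(1))$.

We also show that the threshold can be raised by an amount independent of $n$, for all networks of spectral radius at most $r<1/\delta$, if $\delta(1+r^2/4)<1$. This condition is necessary when $r^2/4$ is an integer. The main tool is an inequality that compares the Leontief matrices of an undirected network at two decay parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

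Certification schemes for palm oil and timber pay cultivators a premium for goods produced without clearing protected forest. A premium moves its recipient's effort towards sustainable production. It also affects the recipient's neighbors, and some of them may respond by clearing more forest. A planner therefore needs to know whether the total amount of unsustainable effort falls.

Parasnis and Amin~\cite{PA} study this question in the two-activity network game of Chen, Zenou and Zhou~\cite{CZZ}. Their first theorem shows that every premium helps, on every network, if $\mu<\beta\delta$. It also shows that for $\mu>\beta\delta$ there are instances in which no premium helps. They accordingly assume $\mu<\beta\delta$ in their main results on optimal policies, and they suggest enforcing it by limiting covert dealings between certified and non-certified concessions.

Two features of this analysis leave room for improvement.
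\begin{enumerate}
\item \textbf{\textit{The counterexample is nearly unstable.}} It is a complete graph on which the network effects are tuned until equilibrium efforts almost diverge. It says nothing about networks that keep a fixed margin from instability.
\item \textbf{\textit{The positive result is proved agent by agent.}} The proof shows that a premium lowers the unsustainable effort of every agent. This fails on long paths as soon as $\mu>\beta\delta$. The planner, however, needs only the sum of these efforts to fall.
\end{enumerate}
We address both points by determining how large a network with a fixed stability margin must be before the increases at distant agents can outweigh the reductions near the recipient.

\subsection*{Our Contributions}
In the first three items we write $\mu=(\beta+\eps)\delta$, we consider undirected networks with $\rho(G)\le r$ where $s:=\delta r<1$, and we consider premiums that keep all efforts positive.
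\begin{enumerate}
\item \textbf{\textit{A lower bound on network size:}} For $\beta\delta<\mu<\min\{\delta,\beta/r\}$ we give an explicit bound on the fraction of agents at which a premium backfires (Theorem~\ref{thm:lower}). As $\eps\downarrow 0$ it is of order $\eps^2\e^{-c/\eps}$, for an explicit $c=c(\beta,s)$. Networks with fewer agents than the reciprocal of this bound have no such agent.
\item \textbf{\textit{A matching example:}} If $r=2\sqrt d$ for an integer $d\ge2$ and $\delta(d+1)>1$, a planar network of maximum degree at most $2d$ attains the bound up to a constant factor (Theorem~\ref{thm:sharp}). Every $s\in(0,1)$ arises in this way. This gives the best threshold for networks of $n$ agents, including its second-order term (Corollary~\ref{cor:threshold}).
\item \textbf{\textit{A transition in the spectral radius:}} If $\delta(1+r^2/4)<1$, the threshold $\beta\delta$ can be raised by a fixed amount for networks of all sizes. If $r^2/4$ is an integer and the inequality fails, it cannot (Theorem~\ref{thm:transition}).
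\item \textbf{\textit{The role of small premiums:}} If $\beta\delta<\mu<\delta$, then in every stable network a large enough premium to any one non-isolated agent raises aggregate unsustainable effort (Proposition~\ref{prop:large}). Some restriction on the size of premiums is therefore unavoidable.
\end{enumerate}

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\one_S$ for the indicator vector of a set $S$, $e_i$ for the $i$-th basis vector, $\|\cdot\|$ for the Euclidean norm, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are entry-wise. Logarithms are natural, with base $\e$.

\section{Intervention Design Problem}\label{sec:model}

A \emph{network} is a simple undirected graph on $n$ agents with adjacency matrix $G=(g_{ij})$. Agent $i$ chooses a sustainable effort $x_i^A\ge0$ and an unsustainable effort $x_i^B\ge 0$, and receives
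\begin{align*}
u_i={}&p_i^Ax_i^A+p_i^Bx_i^B-\tfrac12(x_i^A)^2-\tfrac12(x_i^B)^2-\beta x_i^Ax_i^B\\
&+\delta\sum_jg_{ij}(x_i^Ax_j^A+x_i^Bx_j^B)+\mu\sum_jg_{ij}(x_i^Ax_j^B+x_i^Bx_j^A),
\end{align*}
where $\beta\in(0,1)$ and $\delta,\mu>0$. Put
\[
\alpha_+:=\frac{\delta+\mu}{1+\beta},\qquad \alpha_-:=\frac{\delta-\mu}{1-\beta},\qquad R:=\frac{1+\beta}{1-\beta}.
\]
We keep the first two assumptions of~\cite{PA}.

\begin{assumption}\label{as:basic}
$\mu<\delta$ and $\max\{\alpha_+,\alpha_-\}\,\rho(G)<1$.
\end{assumption}

The game has the potential
\begin{equation}\label{eq:potential}
p^\top x-\tfrac12x^\top Hx,\qquad H:=\begin{pmatrix}I-\delta G&\beta I-\mu G\\ \beta I-\mu G&I-\delta G\end{pmatrix}.
\end{equation}
The eigenvalues of $H$ are $(1\pm\beta)(1-\alpha_\pm\lambda)$, where $\lambda$ runs over the eigenvalues of $G$. They are positive under Assumption~\ref{as:basic}. The equilibrium conditions are the optimality conditions for~\eqref{eq:potential} on the non-negative orthant, so the maximizer is the unique Nash equilibrium. When all its entries are positive, it equals $H^{-1}p$, and~\cite{CZZ}
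\[
x^{B}=\tfrac12\big((M^++M^-)p^B-M_\Delta p^A\big),\qquad M^\pm:=\frac{(I-\alpha_\pm G)^{-1}}{1\pm\beta},\qquad M_\Delta:=M^--M^+ .
\]

In the problem $\pbold$ of~\cite{PA}, the planner starts from prices $(p^{A0},p^{B0})$ and adds a \emph{premium} $\pi$ to $p^{A0}$, with $\zero\le\pi\le p^{\max}-p^{A0}$. The goal is to maximize welfare subject to a tolerance on $\sum_ix_i^B$. The problem is \emph{essentially feasible} if some such premium strictly lowers $\sum_ix_i^B$. We suppose, as in~\cite{PA}, that pre-intervention efforts are positive. This holds on every network satisfying Assumption~\ref{as:basic} if $p^{A0}=p^{B0}=\one$, since then $x^A=x^B=M^+\one$.

As long as efforts stay positive, a premium $\pi$ changes aggregate unsustainable effort by $-\frac12b_\Delta^\top\pi$, where $b_\Delta:=M_\Delta\one$ is the centrality introduced in~\cite{PA}. In terms of the Katz--Bonacich centrality $K_i(\alpha):=\big((I-\alpha G)^{-1}\one\big)_i$,
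\begin{equation}\label{eq:katz}
(1+\beta)\,b_{\Delta i}=R\,K_i(\alpha_-)-K_i(\alpha_+).
\end{equation}

\begin{definition}
Agent $i$ is \emph{backfiring} if $b_{\Delta i}\le0$. A network is \emph{backfiring} if it has such an agent, and \emph{safe} otherwise.
\end{definition}

A network is safe if and only if $\pbold$ is essentially feasible for every non-zero budget $p^{\max}-p^{A0}\ge\zero$. Indeed, on a safe network a small multiple of the budget is a helpful premium. If $i$ is backfiring, a small budget reserved for $i$ contains no helpful premium. All the examples we construct have $b_{\Delta i}<0$, so the premium strictly raises unsustainable effort.

We write $\mu=(\beta+\eps)\delta$, so that
\begin{equation}\label{eq:alpha}
\alpha_+=\delta\Big(1+\frac{\eps}{1+\beta}\Big),\qquad \alpha_-=\delta\Big(1-\frac{\eps}{1-\beta}\Big).
\end{equation}
If $\eps\le0$, then $\alpha_+\le\alpha_-$ and~\eqref{eq:katz} is positive. We are interested in $\eps>0$.

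\subsection*{Related Works}

\textbf{\textit{Interventions in Network Games:}} The link between equilibrium effort and Katz--Bonacich centrality is due to Ballester, Calv\'o-Armengol and Zenou~\cite{BCZ}. Optimal targeting is studied in~\cite{GGG} for one activity and in~\cite{KZ} for several. Zhang, Parasnis and Amin~\cite{ZPA} learn welfare-maximizing non-discriminatory prices in a multi-activity game by polling the agents. The closest result to ours is~\cite[Theorem 1]{PA}. Besides the two statements recalled above, it shows that no premium helps if $\mu>\max\{2\beta\delta/(1+\beta^2),\beta/d_{\min}\}$, where $d_{\min}$ is the minimum degree. We know of no later work on how large a network must be for a premium to backfire.

\textbf{\textit{Entropy and the Spectral Radius:}} Gou\"ezel, Math\'eus and Maucourant~\cite{GMM}, building on Ledrappier~\cite{Led}, prove sharp inequalities between the entropy, drift and spectral radius of symmetric random walks on groups. The proof of Lemma~\ref{lem:interp} adapts their method of symmetrizing an entropy term and then applying convexity. The quantity $\theta\tanh\theta$ in our exponent already appears in their bound, where $1/\cosh\theta$ is the spectral radius. We apply the method to the weighted walks between two sets of agents in an arbitrary finite network, and integrate the resulting inequality in the decay parameter.

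\textbf{\textit{Decay of Resolvents and Growth of Graphs:}} Chebyshev polynomials were used by Demko, Moss and Smith~\cite{DMS} to bound entries of matrix inverses, and by Carne~\cite{Carne} to bound transition probabilities. Such estimates bound one matrix in terms of graph distance, whereas Theorem~\ref{thm:lower} needs a comparison of two matrices. We use Chebyshev polynomials for Theorem~\ref{thm:transition}, together with a bound on the growth of spheres. That bound is a variant of test-vector arguments of Hoory~\cite{Hoory} and Jiang~\cite{Jiang}, and~\cite[Theorem 1.1]{GMM} contains an analogue for groups.

\section{Essential Feasibility Beyond the Threshold}\label{sec:lower}

We begin with some elementary facts that locate the range in which the question is open.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{as:basic}, the following assertions hold.
\begin{enumerate}
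\item[(i)] If $\mu d_{\min}\ge\beta$, every agent is backfiring. If $\mu\rho(G)\ge\beta$, some agent is backfiring.
\item[(ii)] If $\rho(G)\le r$ and $\mu r<\beta$, every eigenvalue of $M_\Delta$ is at least $(\beta-\mu r)/2$. In particular, $b_\Delta^\top\one>0$.
\item[(iii)] If $\mu>\beta\delta$, and $i$ and $j$ lie in the same component at distance greater than $\log R/\log(\alpha_+/\alpha_-)$, then $(M_\Delta)_{ij}<0$.
\end{enumerate}
\end{proposition}

By (i), only the case $\mu\rho(G)<\beta$ remains, and by (ii) a small uniform premium always helps in that case. By (iii), a premium to one agent raises the unsustainable effort of every sufficiently distant agent in its component. We call this effect \emph{leakage}. It starts at a distance of order $1/\eps$, and the question is whether it can outweigh the local reduction. We study this under the following assumption.

\begin{assumption}\label{as:margin}
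$\rho(G)\le r$, where $r>0$ and $s:=\delta r<1$, and $\beta\delta<\mu<\min\{\delta,\beta/r\}$.
\end{assumption}

The range for $\mu$ is non-empty, and it contains $(\beta+\eps)\delta$ for all small $\eps>0$. Assumption~\ref{as:margin} implies Assumption~\ref{as:basic}, because $0<\alpha_-<\delta<\alpha_+$ and $(\delta+\mu)r<1+\beta$. Define
\[
\theta:=\arccosh\frac1s,\qquad\theta_\pm:=\arccosh\frac1{\alpha_\pm r},\qquad \gamma:=\theta_--\theta_+,\qquad t:=\frac{\theta_+}{\theta_-},
\]
so that $0<\theta_+<\theta<\theta_-$. Our bounds are expressed through
\begin{equation}\label{eq:Phi}
\Lambda:=\frac{\e^2(1-t)}{(1+\beta)(1-\alpha_+r)}\Big(\frac tR\Big)^{t/(1-t)},\qquad \Phi:=\Big(\frac{2\Lambda}{\beta-\mu r}\Big)^2,
\end{equation}
and the exponent
\begin{equation}\label{eq:c}
c:=(1-\beta^2)\,\log\frac{1+\beta}{1-\beta}\;\sqrt{1-s^2}\;\arccosh\frac1s .
\end{equation}

\begin{theorem}\label{thm:lower}
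Under Assumption~\ref{as:margin}, the following assertions hold.
\begin{enumerate}
\item[(i)] $y^\top M_\Delta z\ge-\Lambda\|y\|\|z\|$ for all non-negative vectors $y$ and $z$.
\item[(ii)] If $\zero\le\pi\le\bar\pi\one$ for a scalar $\bar\pi>0$, and $\|\pi\|^2>\Phi\,\bar\pi^2n$, then $b_\Delta^\top\pi>0$.
\item[(iii)] At most $\Phi n$ agents are backfiring. In particular, the network is safe if $n<1/\Phi$.
\item[(iv)] $\Phi=\Theta(\eps^2\e^{-c/\eps})$ as $\eps\downarrow0$, with constants that depend only on $\beta$ and $s$.
\end{enumerate}
\end{theorem}

Assertion (i) says that leakage between any two groups of agents is exponentially small in $1/\eps$, whatever the topology. Assertion (ii) applies to networks of any size: a small flat premium helps whenever it is offered to more than a fraction $\Phi$ of the agents, however they are chosen.

The theorem rests on the following comparison, which does not involve the game.

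\begin{lemma}\label{lem:interp}
Let $W$ be a symmetric non-negative matrix with $\rho(W)\le1$, let $y$ and $z$ be non-negative unit vectors, and let $Z(\vartheta):=y^\top(I-W/\cosh\vartheta)^{-1}z$. Then, for $0<\vartheta_1<\vartheta_2$,
\[
Z(\vartheta_1)\le C^{\,1-\vartheta_1/\vartheta_2}\,Z(\vartheta_2)^{\vartheta_1/\vartheta_2},\qquad\text{where } C:=\frac{\e^2}{1-1/\cosh\vartheta_1}.
\]
\end{lemma}

Thus a stronger network effect can amplify the influence of one group on another by a large factor only if that influence is very small. The factor $R$ in~\eqref{eq:katz} is fixed while $\alpha_+-\alpha_-$ is of order $\eps$, so only exponentially small influences can change sign.

\section{Smallest Backfiring Networks}\label{sec:sharp}

We now construct networks that match Theorem~\ref{thm:lower}. Fix an integer $d\ge2$ and integers $h\ge0$ and $\ell\ge\max\{1,2h\}$. The network $\mathcal H(h,\ell)$ has layers $V_0,\dots,V_\ell$ and consists of two parts.
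\begin{enumerate}
\item \textbf{\textit{A corridor:}} For $k\le2h$, the layer $V_k$ has one agent if $k$ is even and $d$ agents if $k$ is odd. For $k<2h$, every agent in $V_k$ is adjacent to every agent in $V_{k+1}$.
\item \textbf{\textit{A tree:}} The layers $V_{2h},\dots,V_\ell$ are the levels of a complete $d$-ary tree rooted at the single agent in $V_{2h}$.
\end{enumerate}
We call the agent $o\in V_0$ the \emph{source}. The network is a chain of copies of $K_{2,d}$ with a tree attached at one end. It is therefore connected and planar, and its degrees are at most $2d$. Its spectral radius is less than $2\sqrt d$ (Lemma~\ref{lem:layers}).

Reductions in unsustainable effort occur within a distance of order $1/\eps$ from the source. The corridor passes through most of this region while placing few agents in it. The tree then places many agents just beyond the distance at which leakage starts.

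For given $\beta,\delta,r$, let $N(\eps)$ be the least number of agents in a backfiring network with $\rho(G)\le r$ when $\mu=(\beta+\eps)\delta$. We set $N(\eps)=\infty$ if there is none, and we consider only those $\eps$ for which Assumption~\ref{as:margin} holds.

\begin{theorem}\label{thm:sharp}
Fix $\beta\in(0,1)$, an integer $d\ge2$, and $\delta$ with $\frac1{d+1}<\delta<\frac1{2\sqrt d}$. Let $r=2\sqrt d$, and let $c$ be given by~\eqref{eq:c} with $s=\delta r$. Then, as $\eps\downarrow0$,
\[
N(\eps)=\Theta\big(\eps^{-2}\e^{c/\eps}\big),
\]
with constants that depend only on $\beta$, $\delta$ and $d$. The upper bound is attained by a network $\mathcal H(h,\ell)$ in which $b_{\Delta o}<0$. Moreover, the supremum of the fraction of backfiring agents over all networks with $\rho(G)\le r$ is $\Theta(\eps^2\e^{-c/\eps})$.
\end{theorem}

Given any $s\in(0,1)$, the hypotheses hold with $\delta=s/(2\sqrt d)$ for all large $d$. Hence the bound of Theorem~\ref{thm:lower}-(iii) has the right order for every $\beta$ and $s$. It keeps this order on planar networks, which are the natural model for adjacent concessions.

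Inverting the estimate shows how far the threshold of~\cite{PA} can be raised for a given number of agents.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:sharp}, let $\eps_n:=\inf\{\eps>0:N(\eps)\le n\}$. Then, as $n\to\infty$,
\[
\eps_n=\frac{c}{\log n-2\log\log n+O(1)}.
\]
\end{corollary}

In words, every network with at most $n$ agents and spectral radius at most $r$ is safe for $\beta\delta<\mu<(\beta+\eps_n)\delta$, and no larger number has this property.

\section{Thresholds That Do Not Depend on Network Size}\label{sec:transition}

The condition $\delta(d+1)>1$ in Theorem~\ref{thm:sharp} makes the tree grow faster than the influence of the source decays. The next result shows that, when the reverse inequality holds, no other topology can replace the tree.

\begin{theorem}\label{thm:transition}
Fix $\beta\in(0,1)$ and $\delta,r>0$ with $\delta r<1$.
\begin{enumerate}
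\item[(i)] If $\delta(1+r^2/4)<1$, there is an $\eps_0>0$ such that every network with $\rho(G)\le r$, of any size, is safe for $\beta\delta<\mu<(\beta+\eps_0)\delta$.
\item[(ii)] If $d:=r^2/4$ is an integer and $\delta(1+r^2/4)\ge1$, then for every $\mu$ with $\beta\delta<\mu<\min\{\delta,\beta/r\}$ there is a complete $d$-ary tree with $\rho(G)<r$ and $b_{\Delta o}<0$ at its root $o$.
\end{enumerate}
\end{theorem}

For $\delta\le1/4$, the spectral radius at which the threshold $\beta\delta$ becomes unimprovable therefore lies between $2\sqrt{1/\delta-1}$ and $2\sqrt{\lceil1/\delta\rceil-1}$. These coincide when $1/\delta$ is an integer. For small $\delta$, this radius is far below the stability limit of about $1/\delta$ at which the counterexample of~\cite{PA} operates.

\begin{remark}
The case study of~\cite{PA} uses $\beta=0.2$ and $\delta=0.1$, so that $\beta\delta=0.02$ and the critical radius is exactly $6$. Take $r=6$ and $\mu=0.022$, which exceeds the threshold by ten percent. Backfiring networks exist by Theorem~\ref{thm:transition}-(ii). However, $\theta_+\approx1.0779$ and $\theta_-\approx1.1300$, and~\eqref{eq:Phi} gives $\Phi<4\times10^{-6}$. Every backfiring network of spectral radius at most $6$ thus has more than $250{,}000$ agents. For comparison, the full Indonesian network in~\cite{PA} has $1846$ concessions. We have not computed its spectral radius.
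\end{remark}

The results so far concern premiums that keep all efforts positive. These suffice to establish essential feasibility. For premiums of unbounded size, the threshold $\beta\delta$ cannot be raised on any network that has an edge.

\begin{proposition}\label{prop:large}
Suppose Assumption~\ref{as:basic} holds, $\mu>\beta\delta$, and agent $i$ has a neighbor. Then aggregate unsustainable effort under the premium $\lambda e_i$ tends to infinity as $\lambda\to\infty$.
\end{proposition}

The reason is that a recipient who has abandoned unsustainable production has nothing further to give up, while its growing sustainable effort still benefits the unsustainable production of its neighbors.

\section{Conclusion}

With a fixed stability margin and premiums that keep efforts positive, the condition $\mu<\beta\delta$ can be relaxed. Exceeding it by $\eps\delta$ is harmless unless the network has at least of order $\eps^{-2}\e^{c/\eps}$ agents. For the parameters of Theorem~\ref{thm:sharp}, planar networks of that size do backfire. If $\delta(1+r^2/4)<1$, a small enough excess is harmless at every size.

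Some questions remain. We have not determined the critical radius when $1/\delta$ is not an integer, the order of $N(\eps)$ when $r^2/4$ is not an integer or $\delta(1+r^2/4)=1$, or the best $\eps_0$ in Theorem~\ref{thm:transition}-(i).

\appendix

\section{Proof of Proposition~\ref{prop:basic}}

\begin{proof}
We have $(M^+)^{-1}-(M^-)^{-1}=2(\beta I-\mu G)$, and all these matrices commute. Hence
\begin{equation}\label{eq:factor}
M_\Delta=2M^-M^+(\beta I-\mu G).
\end{equation}
An eigenvector of $G$ with eigenvalue $\lambda$ is therefore an eigenvector of $M_\Delta$ with eigenvalue
\[
f(\lambda)=\frac{2(\beta-\mu\lambda)}{(1-\beta^2)(1-\alpha_+\lambda)(1-\alpha_-\lambda)}.
\]
Under Assumption~\ref{as:basic}, the denominator lies in $(0,4)$.

(i) The matrices $M^\pm$ are non-negative by their Neumann series. If $\mu d_{\min}\ge\beta$, then $(\beta I-\mu G)\one\le\zero$, and~\eqref{eq:factor} gives $b_\Delta\le\zero$. If $\mu\rho(G)\ge\beta$, let $v\ge\zero$ be a Perron vector of $G$. Then $v^\top b_\Delta=f(\rho(G))\,v^\top\one\le0$, so $b_\Delta$ is not positive.

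(ii) The numerator of $f(\lambda)$ is at least $2(\beta-\mu r)>0$, so $f(\lambda)\ge(\beta-\mu r)/2$.

(iii) We have $(1+\beta)M_\Delta=\sum_{k\ge0}(R\alpha_-^k-\alpha_+^k)G^k$. The coefficient of $G^k$ is negative for $k>\log R/\log(\alpha_+/\alpha_-)$. The entry $(G^k)_{ij}$ vanishes for $k$ below the distance from $i$ to $j$, and is positive for $k$ equal to that distance.
\end{proof}

\section{Proof of Lemma~\ref{lem:interp}}

\begin{proof}
Both sides of the inequality are continuous in $(y,z)$, so we may assume that $y$ and $z$ have positive entries. Fix $\vartheta\in[\vartheta_1,\vartheta_2]$, and put
\[
a:=\frac1{\cosh\vartheta},\qquad u:=(I-aW)^{-1}y,\qquad v:=(I-aW)^{-1}z,\qquad Z:=Z(\vartheta)=y^\top v=u^\top z .
\]
The vectors $u$ and $v$ are positive, and $Z>0$. Define
\[
F_{ij}:=\frac{a\,w_{ij}u_iv_j}{Z},\qquad L:=\sum_{i,j}F_{ij}=\frac{a\,u^\top Wv}{Z}.
\]
Since $aWv=v-z$, we have $u^\top v/Z=L+1$. Since $dZ/da=u^\top Wv$ and $da/d\vartheta=-a\tanh\vartheta$,
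\begin{equation}\label{eq:deriv}
-\frac{d}{d\vartheta}\log Z=L\tanh\vartheta .
\end{equation}
Let $\varphi_i:=\frac12\log(u_i/v_i)$. We bound $L$ by estimating
\[
E:=\sum_{i,j}F_{ij}(\varphi_i-\varphi_j)
\]
from above and from below.

\textit{Step 1 (Upper bound on $E$).} The identities $aWv=v-z$ and $aWu=u-y$, together with the symmetry of $W$, give
\[
\sum_jF_{ij}-\sum_jF_{ji}=\frac{u_i(v_i-z_i)-v_i(u_i-y_i)}Z=\frac{y_iv_i-u_iz_i}Z .
\]
Therefore
\[
E=\frac12\sum_i\frac{y_iv_i}Z\log\frac{u_i}{v_i}+\frac12\sum_i\frac{u_iz_i}Z\log\frac{v_i}{u_i}.
\]
Both $(y_iv_i/Z)_i$ and $(u_iz_i/Z)_i$ are probability vectors. Also, $y^\top u$ and $z^\top v$ are at most $1/(1-a)$, because $\rho(W)\le1$. Jensen's inequality now yields
\begin{equation}\label{eq:upper}
E\le\frac12\log\frac{y^\top u}Z+\frac12\log\frac{z^\top v}Z\le\log\frac1{(1-a)Z}.
\end{equation}

\textit{Step 2 (Lower bound on $E$).} Put $S_{ij}:=a\,w_{ij}\sqrt{u_iv_iu_jv_j}/Z$ and $\tau_{ij}:=\varphi_i-\varphi_j$. Then $F_{ij}=S_{ij}\e^{\tau_{ij}}$, where $S$ is symmetric and $\tau$ is antisymmetric. Averaging the terms $(i,j)$ and $(j,i)$ gives
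\[
L=\sum_{i,j}S_{ij}\cosh\tau_{ij},\qquad E=\sum_{i,j}S_{ij}\,\tau_{ij}\sinh\tau_{ij}.
\]
Applying $\rho(W)\le1$ to the vector $(\sqrt{u_iv_i})_i$ gives
\[
\sum_{i,j}S_{ij}\le\frac{a\,u^\top v}Z=a(L+1).
\]
Next, let $\sigma_1:=1+\vartheta\coth\vartheta$ and $\sigma_2:=\cosh\vartheta+\vartheta/\sinh\vartheta$. We claim that
\[
x\sinh x\ge\sigma_1\cosh x-\sigma_2\qquad\text{for all real }x .
\]
The difference of the two sides is even and vanishes at $x=\vartheta$. For $x>0$ its derivative is $(x\coth x-\vartheta\coth\vartheta)\sinh x$. As $x\coth x$ is increasing, this derivative is negative for $x<\vartheta$ and positive for $x>\vartheta$, which proves the claim.

We apply the claim with $x=\tau_{ij}$ and sum with the weights $S_{ij}$. Since $\sigma_1-a\sigma_2=\vartheta\tanh\vartheta$ and $a\sigma_2=1+2\vartheta/\sinh2\vartheta\le2$, we obtain
\begin{equation}\label{eq:lowerE}
E\ge\sigma_1L-a\sigma_2(L+1)\ge L\,\vartheta\tanh\vartheta-2 .
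\end{equation}

\textit{Step 3 (Integration).} Let $\psi(\vartheta):=\log(C/Z(\vartheta))$. By~\eqref{eq:deriv}, \eqref{eq:lowerE}, \eqref{eq:upper} and $a\le1/\cosh\vartheta_1$,
\[
\vartheta\,\psi'(\vartheta)=L\,\vartheta\tanh\vartheta\le E+2\le\log\frac{\e^2}{(1-a)Z}\le\psi(\vartheta).
\]
Hence $\psi(\vartheta)/\vartheta$ is non-increasing on $[\vartheta_1,\vartheta_2]$. Thus $\psi(\vartheta_1)\ge(\vartheta_1/\vartheta_2)\psi(\vartheta_2)$, which is the required inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) We may assume that $y$ and $z$ are unit vectors. Apply Lemma~\ref{lem:interp} with $W=G/r$, $\vartheta_1=\theta_+$ and $\vartheta_2=\theta_-$. Then $W/\cosh\theta_\pm=\alpha_\pm G$ and $C=\e^2/(1-\alpha_+r)$. With $x:=Z(\theta_-)/C\ge0$,
\[
-(1+\beta)\,y^\top M_\Delta z=Z(\theta_+)-R\,Z(\theta_-)\le C\,(x^t-Rx).
\]
The function $x^t-Rx$ is maximized on $[0,\infty)$ at $x=(t/R)^{1/(1-t)}$, where it equals $(1-t)(t/R)^{t/(1-t)}$. The right-hand side is therefore at most $(1+\beta)\Lambda$.

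(ii) The vector $\bar\pi\one-\pi$ is non-negative and has norm at most $\bar\pi\sqrt n$. By Proposition~\ref{prop:basic}-(ii) and assertion (i),
\[
\bar\pi\,b_\Delta^\top\pi=\pi^\top M_\Delta\pi+\pi^\top M_\Delta(\bar\pi\one-\pi)\ge\frac{\beta-\mu r}2\|\pi\|^2-\Lambda\|\pi\|\,\bar\pi\sqrt n .
\]
This is positive when $\|\pi\|^2>\Phi\bar\pi^2n$.

(iii) If $S$ is the set of backfiring agents, then $b_\Delta^\top\one_S\le0$. Assertion (ii) with $\pi=\one_S$ and $\bar\pi=1$ gives $|S|\le\Phi n$.

(iv) By~\eqref{eq:alpha}, $\cosh\theta_\pm=\cosh\theta\big/\big(1\pm\frac\eps{1\pm\beta}\big)$. Taylor expansion gives $\theta_\pm=\theta\mp\frac{\eps\coth\theta}{1\pm\beta}+O(\eps^2)$, and so $\gamma=\frac{2\eps\coth\theta}{1-\beta^2}+O(\eps^2)$. Since $\tanh\theta=\sqrt{1-s^2}$,
\begin{equation}\label{eq:asymp}
\gamma=\Theta(\eps),\qquad \frac{2\theta_+\log R}\gamma=\frac{(1-\beta^2)\,\theta\tanh\theta\,\log R}{\eps}+O(1)=\frac c\eps+O(1).
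\end{equation}
In~\eqref{eq:Phi} we have $1-t=\gamma/\theta_-$ and $t/(1-t)=\theta_+/\gamma$. As $\eps\downarrow0$, the quantities $t^{t/(1-t)}$, $1-\alpha_+r$ and $\beta-\mu r$ tend to $1/\e$, $1-s$ and $\beta(1-s)$, respectively. Hence $\Phi=\Theta(\gamma^2R^{-2\theta_+/\gamma})=\Theta(\eps^2\e^{-c/\eps})$. Every quantity used here is a function of $\beta$, $s$ and $\eps$ alone.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

We first estimate the centrality of the source. Let $n_k:=|V_k|$.

\begin{lemma}\label{lem:layers}
The network $\mathcal H(h,\ell)$ has spectral radius $2\sqrt d\cos\frac\pi{\ell+2}$. Suppose Assumption~\ref{as:margin} holds with $r=2\sqrt d$, and let $\kappa:=\lceil\log(R/t)/\gamma\rceil$. Then there are numbers $w_k\in[1-\e^{-2\theta_+},2]$ such that
\begin{equation}\label{eq:master}
-(1+\beta)\,b_{\Delta o}\ge\sum_{k=0}^\ell\sqrt{n_k}\;\e^{-k\theta_+}\,w_k\,\big(1-\e^{(\kappa-k)\gamma}\big).
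\end{equation}
\end{lemma}

\begin{proof}
Of any two consecutive layers, one is $d$ times as large as the other. Each agent in the smaller layer has $d$ neighbors in the larger one, and each agent in the larger layer has one neighbor in the smaller one. The unit vectors $f_k:=\one_{V_k}/\sqrt{n_k}$ therefore satisfy
\[
Gf_k=\sqrt d\,(f_{k-1}+f_{k+1}),\qquad\text{where }f_{-1}=f_{\ell+1}:=\zero .
\]
It follows that $\sum_k\sin\frac{(k+1)\pi}{\ell+2}\,f_k$ is a positive eigenvector with eigenvalue $2\sqrt d\cos\frac\pi{\ell+2}$. By the Perron--Frobenius theorem, this eigenvalue is the spectral radius.

For $\vartheta>0$, let $\alpha:=1/(2\sqrt d\cosh\vartheta)$ and
\[
\xi_k(\vartheta):=2\cosh\vartheta\,\frac{\sinh((\ell+1-k)\vartheta)}{\sinh((\ell+2)\vartheta)}.
\]
These numbers satisfy $\xi_{k-1}+\xi_{k+1}=2\xi_k\cosh\vartheta$, with $\xi_{\ell+1}=0$ and $\xi_{-1}=2\cosh\vartheta$. Hence $(I-\alpha G)\sum_{k=0}^\ell\xi_kf_k=f_0=e_o$. By the symmetry of $G$,
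\[
K_o(\alpha)=\sum_{k=0}^\ell\sqrt{n_k}\,\xi_k(\vartheta).
\]
Write $\xi_k(\vartheta)=\e^{-k\vartheta}w_k(\vartheta)$, where
\[
w_k(\vartheta)=(1+\e^{-2\vartheta})\,\frac{1-\e^{-2(\ell+1-k)\vartheta}}{1-\e^{-2(\ell+2)\vartheta}}\in[1-\e^{-2\vartheta},2].
\]
The factor $1+\e^{-2\vartheta}$ is decreasing in $\vartheta$, and the denominator is increasing. With $j=\ell+1-k$, we thus have $(\log w_k)'\le2j/(\e^{2j\vartheta}-1)\le1/\vartheta$. Integration gives $w_k(\theta_-)\le w_k(\theta_+)/t$, and so
\[
R\,\xi_k(\theta_-)\le\frac Rt\,\e^{-k\gamma}\xi_k(\theta_+)\le\e^{(\kappa-k)\gamma}\xi_k(\theta_+).
\]
Substituting into~\eqref{eq:katz} proves~\eqref{eq:master} with $w_k:=w_k(\theta_+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:lower} gives the lower bound on $N(\eps)$ and the upper bound on the fraction of backfiring agents. The supremum of that fraction is at least $1/N(\eps)$. It remains to find a network with $b_{\Delta o}<0$ and $O(\eps^{-2}\e^{c/\eps})$ agents.

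\textit{Step 1 (Choice of parameters).} The hypothesis $\delta(d+1)>1$ says that
\[
\cosh\log\sqrt d=\frac{d+1}{2\sqrt d}>\frac1s=\cosh\theta .
\]
Hence $\eta_0:=\sqrt d\,\e^{-\theta}>1$. Put $\eta:=\sqrt d\,\e^{-\theta_+}$, so that $\eta_0<\eta<\sqrt d$. Define the constants
\[
D:=\frac{4R\sqrt d}{1-\e^{-\theta/2}},\qquad T:=4R\sum_{j\ge1}j\,\eta_0^{-j},\qquad J:=\Big\lceil\frac{2(T+1)}{1-\e^{-\theta}}\Big\rceil,
\]
none of which depends on $\eps$. For all small $\eps$,
\[
\theta_+\ge\theta/2,\qquad \e^{\kappa\gamma}\le2R,\qquad J\gamma\le1,\qquad \eta^\kappa>D/\gamma .
\]
The second inequality holds because $\e^{\kappa\gamma}\le(R/t)\e^\gamma\to R$, and the fourth because $\eta^\kappa\ge\eta_0^{(\log R)/\gamma}$.

Let $h\ge0$ be the largest integer for which $X:=d^{-h}\eta^\kappa$ exceeds $D/\gamma$. Then
\begin{equation}\label{eq:X}
D/\gamma<X\le dD/\gamma .
\end{equation}
In particular $X>1$, so $d^h<\eta^\kappa<d^{\kappa/2}$ and $2h<\kappa$. Set $\ell:=\kappa+J$.

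\textit{Step 2 (The source is backfiring).} For $k\ge2h$ we have $n_k=d^{k-2h}$, and hence $\sqrt{n_k}\,\e^{-k\theta_+}=X\eta^{k-\kappa}$. We split the sum~\eqref{eq:master} into four parts.
\begin{enumerate}
\item[(a)] For $k<2h$, we use $n_k\le d$, $w_k\le2$ and $\e^{(\kappa-k)\gamma}\le2R$. These terms sum to at least $-4R\sqrt d\sum_{k\ge0}\e^{-k\theta/2}=-D$.
\item[(b)] For $2h\le k<\kappa$, write $j=\kappa-k$. Then $\e^{j\gamma}-1\le j\gamma\,\e^{j\gamma}\le2Rj\gamma$. These terms sum to at least $-4R\gamma X\sum_{j\ge1}j\eta_0^{-j}=-T\gamma X$.
\item[(c)] The terms with $\kappa\le k<\ell$ are non-negative.
\item[(d)] For $k=\ell$, we use $\eta^J\ge1$, $w_\ell\ge1-\e^{-\theta}$ and $1-\e^{-J\gamma}\ge J\gamma/2$. This term is at least $X(1-\e^{-\theta})J\gamma/2\ge(T+1)\gamma X$.
\end{enumerate}
Adding these bounds and using~\eqref{eq:X}, we get $-(1+\beta)b_{\Delta o}\ge\gamma X-D>0$.

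\textit{Step 3 (The number of agents).} Since $\log(1/t)=\log(\theta_-/\theta_+)\le\gamma/\theta_+$, we have
\[
\kappa\le\frac{\log R}\gamma+\frac1{\theta_+}+1 .
\]
Together with~\eqref{eq:X}, this gives
\[
n_\ell=d^{\kappa+J-2h}=d^JX^2\e^{2\kappa\theta_+}\le d^{J+2}D^2\e^{2+2\theta}\,\gamma^{-2}R^{2\theta_+/\gamma}.
\]
The tree has at most $2n_\ell$ agents, and the corridor adds $h(d+1)=O(1/\gamma)$ more. By~\eqref{eq:asymp}, the total is $O(\eps^{-2}\e^{c/\eps})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
The function $\Psi(\eps):=\eps^{-2}\e^{c/\eps}$ is a decreasing bijection of $(0,\infty)$. By Theorem~\ref{thm:sharp}, there are constants $0<C_1\le C_2$ such that $C_1\Psi\le N\le C_2\Psi$ on some interval $(0,\eps^*]$. For large $n$, it follows that $\Psi^{-1}(n/C_1)\le\eps_n\le\Psi^{-1}(n/C_2)$. Thus
\[
\frac c{\eps_n}+2\log\frac1{\eps_n}=\log n+O(1).
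\]
This forces $1/\eps_n=\Theta(\log n)$, so $\log(1/\eps_n)=\log\log n+O(1)$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:transition}}

We need two lemmas for the first assertion.

\begin{lemma}\label{lem:sphere}
Suppose $\rho(G)\le r$, and let $m_k$ be the number of agents at distance exactly $k$ from an agent $i$. Then $\sqrt{m_k}\le\e\,(r/2)^k$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$ and $m_k\ge1$. Fix a breadth-first search tree rooted at $i$. Choose an agent at distance $k$ uniformly at random, and let $i=v_0,v_1,\dots,v_k$ be the tree path to it. Let $q(v)$ be the probability that this path visits $v$, and put $z_v:=\sqrt{q(v)}$. Then $\|z\|^2=k+1$. Keeping only the tree edges in $z^\top Gz$ and using the inequality of arithmetic and geometric means, we obtain
\[
r(k+1)\ge z^\top Gz\ge2\,\mathbb E\sum_{j=1}^k\sqrt{\frac{q(v_{j-1})}{q(v_j)}}\ge2k\,\mathbb E\Big(\frac{q(v_0)}{q(v_k)}\Big)^{1/(2k)}=2k\,m_k^{1/(2k)}.
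\]
Hence $\sqrt{m_k}\le(1+1/k)^k(r/2)^k\le\e\,(r/2)^k$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose $\alpha,r>0$ and $\alpha(1+r^2/4)<1$. Then there is a constant $C(\alpha,r)$ such that $K_i(\alpha)\le C(\alpha,r)$ for every agent $i$ in every network with $\rho(G)\le r$.
\end{lemma}

\begin{proof}
We have $1/(\alpha r)>(1+r^2/4)/r=\cosh\log(r/2)\ge1$. Hence $\vartheta:=\arccosh(1/(\alpha r))$ is positive and $(r/2)\e^{-\vartheta}<1$. Let $T_k$ be the Chebyshev polynomials of the first kind. The series for the Poisson kernel gives
\[
\frac1{1-x/\cosh\vartheta}=\coth\vartheta\,\Big(1+2\sum_{k\ge1}\e^{-k\vartheta}T_k(x)\Big)\qquad\text{for }x\in[-1,1].
\]
We apply this to the symmetric matrix $G/r$. The vector $T_k(G/r)e_i$ has norm at most $1$ and is supported within distance $k$ of $i$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sphere},
\[
|\one^\top T_k(G/r)e_i|\le\Big(\sum_{j\le k}m_j\Big)^{1/2}\le\e\sum_{j\le k}(r/2)^j .
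\]
Summing over $k$ yields
\[
K_i(\alpha)\le\frac{2\e\coth\vartheta}{(1-\e^{-\vartheta})\big(1-(r/2)\e^{-\vartheta}\big)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
(i) Fix $\alpha_1>\delta$ with $\alpha_1(1+r^2/4)<1$. For small $\eps>0$ we have $0<\alpha_-<\alpha_+<\alpha_1<1/r$, so Assumption~\ref{as:basic} holds. The function $K_i(\alpha)$ is a power series in $\alpha$ with non-negative coefficients and constant term $1$. Hence $K_i\ge1$, and $\log K_i$ is convex in $\log\alpha$. With $\nu:=\log(\alpha_+/\alpha_-)/\log(\alpha_1/\alpha_-)\in(0,1)$, Lemma~\ref{lem:bounded} gives
\[
K_i(\alpha_+)\le K_i(\alpha_-)^{1-\nu}K_i(\alpha_1)^\nu\le C(\alpha_1,r)^\nu\,K_i(\alpha_-).
\]
The number $\nu$ does not depend on the network, and $\nu\to0$ as $\eps\downarrow0$. So there is an $\eps_0>0$ such that $C(\alpha_1,r)^\nu<R$ for $0<\eps<\eps_0$. By~\eqref{eq:katz}, $b_{\Delta i}>0$ for all $i$.

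(ii) The hypotheses $2\delta\sqrt d<1\le\delta(d+1)$ force $d\ge2$. They also give $\cosh\log\sqrt d\ge\cosh\theta$. Since $\theta_+<\theta$, we have $\eta:=\sqrt d\,\e^{-\theta_+}>1$. Apply Lemma~\ref{lem:layers} to the complete $d$-ary tree $\mathcal H(0,\ell)$ with $\ell>\kappa$, so that $\sqrt{n_k}\,\e^{-k\theta_+}=\eta^k$. In~\eqref{eq:master}, the terms with $k<\kappa$ sum to at least $-2\kappa\eta^\kappa\e^{\kappa\gamma}$, which does not depend on $\ell$. The remaining terms are non-negative, and the last one is at least $\eta^\ell(1-\e^{-2\theta_+})(1-\e^{-\gamma})$. Therefore $b_{\Delta o}\to-\infty$ as $\ell\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:large}}

\begin{proof}
Let $x(p)$ be the maximizer of~\eqref{eq:potential} on the non-negative orthant. It is the projection of $H^{-1}p$ onto this cone in the norm defined by $H$. The map $p\mapsto x(p)$ is therefore Lipschitz and positively homogeneous, and
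\[
x(p^{A0}+\lambda e_i,\,p^{B0})=\lambda\,\hat x+O(1),\qquad\text{where }\hat x:=x(e_i,\zero).
\]
It suffices to show that $\hat x^B\ne\zero$.

Suppose $\hat x^B=\zero$. Then $\hat x^A$ maximizes $e_i^\top x-\frac12x^\top(I-\delta G)x$ over $x\ge\zero$. Since $\delta\rho(G)<\alpha_+\rho(G)<1$, the unconstrained maximizer $(I-\delta G)^{-1}e_i$ is non-negative, so it equals $\hat x^A$. For a neighbor $j$ of $i$, we thus have $\hat x_j^A=\delta(G\hat x^A)_j>0$. The marginal utility of unsustainable effort for agent $j$ at $\hat x$ is
\[
-\beta\hat x_j^A+\mu(G\hat x^A)_j=\Big(\frac\mu\delta-\beta\Big)\hat x_j^A>0 .
\]
This contradicts the fact that $\hat x$ is an equilibrium.
\end{proof}

\end{document}
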